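\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Zhat}{\hat Z}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1}}~}

\title{Collapse, Almost Surely:\\ Cross-Entropy Training Finds the SELI Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the unconstrained features model, the max-margin solutions exhibit neural collapse. They form a simplex for balanced classes and the \emph{Simplex-Encoded-Labels Interpolation} (SELI) geometry for imbalanced ones. Thrampoulidis, Kini, Vakilian and Behnia conjectured that unregularized cross-entropy training converges to these solutions. We prove the conjecture for all class sizes, every feature dimension in which the geometry exists, and almost every initialization. The result holds for gradient flow, and for gradient descent with any step size below an initialization-dependent threshold. More generally, we show that on every linearly separable $k$-class dataset, a two-layer linear network with as few as $k-1$ hidden units almost always attains the global nuclear-norm maximum margin. The main step is a theorem on avoiding saddles at infinity that assumes no constraint qualification. It builds on the recently established non-oscillation of definable gradient trajectories. We also determine every margin along the flow up to $o(1)$. Under imbalance, with $k>2$, the distance to SELI is of order exactly $1/\log t$, and training for time $t$ gives asymptotically the same margins as ridge regularization of strength $1/(2t\log t)$.
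\end{abstract}

\section{Introduction}

Which of its many zero-error solutions does a classifier trained with cross-entropy (CE) select? Does the answer depend on the starting point, the width, or the class sizes? How long does the selection take?

Papyan, Han and Donoho \cite{NC} gave an empirical answer for balanced data, called \emph{neural collapse}. The embeddings of each class merge, and they form a simplex equiangular tight frame (ETF) aligned with the classifiers. Thrampoulidis, Kini, Vakilian and Behnia \cite{SELI} identified the counterpart for imbalanced data, the SELI geometry. They proved that, when the class sizes take two values, it describes the global minimizers of a non-convex max-margin problem in the \emph{unconstrained features model} (UFM).

Training, however, is only known to reach a KKT point of that problem \cite{LyuLi,ULPM}, and there are KKT points that classify perfectly and have a different geometry. That training reaches SELI is conjecture (C1) of \cite{SELI}. Even for balanced classes, convergence to the ETF was established only recently, from a special null set of initializations \cite{Hadamard}. This paper answers the general question: \emph{does CE training find the SELI geometry from a \underline{typical initialization}?}

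\head{Contributions.} We show that it does (Theorem~\ref{thm:seli}). The $k$ classes may have arbitrary sizes. The feature dimension may be any $d\ge k-1$, which is also necessary. The initialization may have any scale, and only a Lebesgue-null set is excluded.

This is a special case of a result on implicit bias (Theorem~\ref{thm:linear}). On every linearly separable dataset, a two-layer linear network of width at least $k-1$ almost always reaches a \emph{global} max-margin solution. The width does not depend on the sample size or the input dimension, and the data need not be generic.

We then turn to the speed of convergence, which \cite{SELI} observed to deteriorate with imbalance. Theorem~\ref{thm:rate} gives each margin up to $o(1)$, by a formula that does not involve the initialization. The formula quantifies the slowdown and matches the training path to the regularization path.

\head{Why is this hard?} The spurious KKT points have directions of negative curvature, but the usual saddle-avoidance theorems do not apply to them. They are reached only at infinity, the Hessian is unbounded along the way, and the limiting problem is nonsmooth. Its constraints can be degenerate, and in such problems a strict saddle can attract an open set \cite{DD}. There is a further obstacle in narrow networks. The instability that creates a missing feature direction can be slower than the growth of the weights, so it need not be visible in the linearization of the normalized flow. Theorem~\ref{thm:saddle} overcomes these obstacles by a volume argument in the unnormalized parameters.

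\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
&\textbf{Classes}&\textbf{Initialization}&\textbf{Limit}\\\hline
\cite{LyuLi,JT,ULPM}&any&loss already small&some KKT point\\
\cite{JT,VSS}&$k=2$&loss already small&global optimum\\
\cite{Hadamard}&balanced, $k$ a power of $2$&Hadamard (a null set)&ETF\\\hline
\textbf{Theorem~\ref{thm:seli}}&\textbf{any}&\textbf{almost every}&\textbf{SELI}\\\hline
\end{tabular}
\caption{Convergence results for unregularized CE training of the UFM.}
\label{tab}
\end{table}

\subsection{Related works}

The UFM was introduced in \cite{Mixon,Fang}. With ridge regularization its landscape is benign \cite{Zhu}, and its minimizers under imbalance are studied in \cite{SELI,HongLing}. Without regularization, the closest result is that of Garrod, Keating and Thrampoulidis \cite{Hadamard}, whose initialization freezes the singular vectors; see Table~\ref{tab}. The same authors show that neural collapse can be suboptimal at greater depth \cite{Depth}. For general class sizes, SELI has been used as a proxy \cite{ZPT}; Proposition~\ref{prop:seli} justifies this.

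Global margin maximization is known for linear predictors \cite{Soudry} and for linear networks with one output \cite{JT,VSS}. Chizat and Bach \cite{CB} prove it for infinitely wide two-layer networks under convergence assumptions. Finite strict saddles are avoided in the smooth case \cite{Lee}, and in the nonsmooth case when they lie on an active manifold \cite{DD}.

Our proof uses one recent result as a black box. The preprint \cite{NO} shows that gradient trajectories of definable functions do not oscillate, even when they are unbounded (Fact~\ref{fact:no}). This guarantees that certain limits exist. It does not say which limits occur, and that is our subject.

\subsection{Organization}

Sec.~\ref{sec:setup} defines the model. Sec.~\ref{sec:main} states the convergence theorems and outlines their proof. Sec.~\ref{sec:rate} treats rates, and Sec.~\ref{sec:out} lists what remains open. Complete proofs are in the appendices.

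\head{Notation.} We write $|\cdot|$ and $\inp{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\dagger$ denotes the pseudoinverse. The $e_j$ are standard basis vectors, $\ones\in\R^k$ is the all-ones vector, and $P=I-\ones\ones^T/k$.

\section{Problem setup}\label{sec:setup}

There are $n$ examples with labels $y_i\in[k]$, where $k\ge2$ and class $c$ has $n_c\ge1$ examples. The UFM trains classifiers $W=[w_1,\dots,w_k]\in\R^{d\times k}$ and embeddings $H=[h_1,\dots,h_n]\in\R^{d\times n}$.

\head{Two-layer linear networks.} We work with general inputs $\mathbf x_i\in\R^p$ and a first layer $H\in\R^{d\times p}$. The UFM is the case $p=n$, $\mathbf x_i=e_i$. Put
\[
X=[W~~H]^T\in\R^{(k+p)\times d},\qquad Z=W^TH,\qquad A_{ic}=(e_{y_i}-e_c)\mathbf x_i^T\quad(c\ne y_i).
\]
The numbers $\inp{A_{ic}}{Z}$ are the \emph{margins}, and $m(Z)$ is the smallest of them. The CE loss is
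\[
\Lc(Z)=\sum_{i\in[n]}\log\Big(1+\sum_{c\ne y_i}e^{-\inp{A_{ic}}{Z}}\Big).
\]
Gradient flow (GF) is $dX/dt=-\nabla_X\Lc(W^TH)$. Gradient descent (GD) is its Euler discretization with a constant step size $\eta$.

\subsection{The max-margin problem}

The data are \emph{separable} if $\gamma_*:=\max_{\|Z\|_*\le1}m(Z)$ is positive. This always holds in the UFM. The max-margin problem, called the UF-SVM in that case, is
\begin{equation}\label{eq:svm}
\min_{W,H}~N:=\tfrac12|W|^2+\tfrac12|H|^2\qquad\text{subject to}\quad m(W^TH)\ge1 .
\end{equation}
Recall that $\|W^TH\|_*\le N$, and that every matrix of rank at most $d$ has a factorization attaining equality. Replacing $Z$ by $PZ$ preserves the margins and does not increase the nuclear norm. So for $d\ge k-1$ the optimal value of \eqref{eq:svm} is $1/\gamma_*$.

\subsection{The SELI geometry}

Following \cite{SELI}, let $\Zhat\in\R^{k\times n}$ have columns $Pe_{y_i}$. It has rank $k-1$. Write its compact SVD as $\Zhat=V\Lambda U^T$, so that $VV^T=P$. The parameters have the \emph{SELI geometry} if their Gram matrix $XX^T$ is a positive multiple of
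\[
\hat M=\begin{bmatrix}V\Lambda V^T&\Zhat\\ \Zhat^T&U\Lambda U^T\end{bmatrix}.
\]
Embeddings in the same class then coincide. For balanced classes this is the ETF geometry.

\section{Global convergence of training: SELI geometry}\label{sec:main}

\begin{theorem}[Training converges to SELI]\label{thm:seli}
Consider the UFM with arbitrary class sizes and $d\ge k-1$. For Lebesgue-almost every initialization, GF satisfies
\[
\Lc(Z)\to0\qquad\text{and}\qquad \frac1{m(Z)}\begin{bmatrix}W^TW&W^TH\\ H^TW&H^TH\end{bmatrix}\to\hat M\qquad\text{as }t\to\infty .
\]
For each such initialization there is $\eta_0>0$ such that the same holds for GD with every step size $\eta\in(0,\eta_0]$.
\end{theorem}

Neither hypothesis can be dropped.

\head{Width.} The matrix $\hat M$ has rank $k-1$, so it cannot be approached when $d<k-1$.

\head{Initialization.} If all classifiers and embeddings start in a common two-dimensional subspace, they stay in it. For $k\ge4$ this rules out SELI, although a regular $k$-gon classifies the data perfectly. The theorem shows that failures of every kind are confined to a null set. For a random initialization with a density, GF thus succeeds with probability one, and GD with probability tending to one as $\eta\to0$.

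\subsection{SELI for arbitrary class sizes}

We first identify the minimizers of the UF-SVM. For $c\ne c'$ define
\begin{equation}\label{eq:q}
q_{cc'}=-(V\Lambda^{-1}V^T)[c,c'] .
\end{equation}
These numbers turn out to be the Lagrange multipliers of \eqref{eq:svm}.

\begin{propo}\label{prop:seli}
For arbitrary class sizes, every $q_{cc'}$ is positive. They are all equal if and only if $k=2$ or the classes are balanced. If $d\ge k-1$, every minimizer of the UF-SVM satisfies $H=WVU^T$ and $XX^T=\hat M$.
\end{propo}

The dual certificate $VU^T$ is from \cite{SELI}, where its signs are checked by computing the SVD for two class sizes. In Sec.~\ref{app:seli} we obtain them in general from the square root of a graph Laplacian.

\subsection{Beyond the UFM: every separable dataset}

\begin{theorem}[Global margin maximization]\label{thm:linear}
Let the data be separable and $d\ge k-1$. For almost every initialization the following hold.
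\begin{enumerate}[label=(\roman*)]
\item Under GF, $\Lc(Z)\to0$ and $X/\sqrt{m(Z)}$ converges to a global minimizer of \eqref{eq:svm}. In particular, $m(Z)/\|Z\|_*\to\gamma_*$.
\item There is $\eta_0>0$ such that, under GD with $\eta\le\eta_0$, $\Lc(Z)\to0$ and the distance from $X/\sqrt{m(Z)}$ to the set of global minimizers tends to zero.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:seli} follows at once from Theorem~\ref{thm:linear} and Proposition~\ref{prop:seli}.

\subsection{Saddles at infinity}

The main tool concerns general gradient flows. \emph{Definable} means definable in a fixed o-minimal structure on the real field \cite{vdD}. Functions built from polynomials, $\exp$ and $\log$ are definable in one such structure \cite{Wilkie}.

\begin{theorem}[Avoidance of saddles at infinity]\label{thm:saddle}
Let $f:\R^D\to\R$ be definable and $C^2$, with $\nabla^2f\succeq-\Gamma I$ for some $\Gamma>0$. Write $x(s)$ for the solution of $\dot x=-\nabla f(x)$ starting at $x$. Let $\Bc\subset\R^D$, and suppose there are unit vectors $\nu_x(s)$, for $x\in\Bc$ and $s\ge0$, with the following properties.
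\begin{enumerate}[label=(\alph*)]
\item \emph{Negative curvature.} For each $x\in\Bc$, $\limsup_{s\to\infty}\nu_x(s)^T\nabla^2f(x(s))\,\nu_x(s)<0$.
\item \emph{Confinement.} For each $\epsilon>0$, $\Bc$ is a countable union of sets $\Bc'$, each with a time $s_0$ such that
\[
|\inp{\nu_x(s)}{x'(s)-x(s)}|\le\epsilon\quad\text{whenever } x,x'\in\Bc',\ s\ge s_0,\ |x'(s)-x(s)|<1 .
\]
\end{enumerate}
Then $\Bc$ has Lebesgue measure zero.
\end{theorem}

Convergent trajectories satisfy (b) automatically, and for them we recover the avoidance of strict saddles. In general the trajectories may diverge exponentially, the Hessian may be unbounded above, and other directions may expand faster than $\nu_x(s)$.

\subsection{Proof sketch}

After a change of time, GF takes the form $\dot W=HG^T$, $\dot H=WG$. The normalized gradient $G$ always satisfies $\|G\|_2\ge\gamma_*$, and it converges by non-oscillation. Let $(v,u)$ be a top singular pair of its limit.

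If the margin stays suboptimal, the weights grow at an exponential rate below $\gamma_*$. They must then carry almost nothing in the fastest mode $(v,u)$. Since $d\ge k-1$, there is a hidden direction $a$ orthogonal to $Wv'$ for all $v'\perp v,\ones$. The conservation of $WW^T-HH^T$ keeps the weights along $a$ bounded. Placing the mode $(v,u)$ on this idle direction gives a vector $\nu$ of negative curvature. Nearby failing trajectories must also keep that mode empty, which is confinement. So Theorem~\ref{thm:saddle} applies.

To prove Theorem~\ref{thm:saddle}, we show that differences of trajectories eventually follow one of finitely many linear systems, up to a small relative error. We then track an unstable slice of $\Bc$. Its volume is multiplied at each step by about the unstable determinant $J$. By confinement, the number of small balls needed to cover it is multiplied by at most $J/4$. This is possible only if the volume is zero.

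\begin{remark}[Comparison to literature]
The last step follows the volume estimates for hyperbolic sets of Bowen and Ruelle \cite{BR}, which concern smooth dynamics on compact sets. Here the Hessian is unbounded, and fast rotation of its stiff directions could spoil the linear approximation. We exclude this by a length bound for the difference of two trajectories that is uniform over all scales (Lemma~\ref{lem:length}).
\end{remark}

\section{The role of imbalance}\label{sec:rate}

In the SELI geometry all margins are equal. During training they differ by amounts that converge to explicit constants.

\begin{theorem}[Exact asymptotics]\label{thm:rate}
In the setting of Theorem~\ref{thm:seli}, let $\alpha(t)=\log(2t\log t)$. For almost every initialization, GF has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $i$ and $c\ne y_i$,\quad $(w_{y_i}-w_c)^Th_i=\alpha(t)-\log q_{y_ic}+o(1)$.
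\item The Gram matrix of $[WP~~H]$, divided by $\alpha(t)$, equals $\hat M+O(1/\log t)$. If $k>2$ and the classes are not balanced, its distance from the ray through $\hat M$ is $\Theta(1/\log t)$.
\item The margins at time $t$ differ by $o(1)$ from those of any global minimizer of $\Lc(W^TH)+\frac\lambda2(|W|^2+|H|^2)$ with $\lambda=1/(2t\log t)$.
\end{enumerate}
\end{theorem}

The classifiers are centered in (ii) because their mean is unchanged by training. Part (iii) confirms, for GF, the link between training and regularization suggested by the experiments in \cite{SELI}.

\subsection{Special case: STEP imbalance}

Suppose $\rho k\ge2$ classes are minorities of equal size, and each remaining class is $R$ times larger. Substituting the SVD computed in \cite{SELI} into \eqref{eq:q} shows that, for a minority example,
\[
\text{(margin against a majority)}-\text{(margin against a minority)}\;\longrightarrow\;\log\frac{\sqrt{1-\rho+R\rho}-1+\rho}{\rho}.
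\]
For large $R$ the limit is $\frac12\log(R/\rho)+o(1)$. The margins themselves grow like $\log t$. So the leading coefficient of the $1/\log t$ error grows logarithmically with the imbalance ratio.

\section{Outlook: What remains of the trouble}\label{sec:out}

In the UFM, imbalance affects how fast the SELI geometry is approached, but not whether it is approached. Three questions remain. First, our step-size threshold depends on the initialization. We do not prove that one fixed step size succeeds with probability one, and we do not treat stochastic gradients. Second, Theorem~\ref{thm:rate} is asymptotic and gives no bound on the time spent near saddles. Third, conjecture (C2) of \cite{SELI}, on deep nonlinear networks, is not addressed here.

\appendix
\section*{Roadmap to the appendices}

Sec.~\ref{app:seli} proves Proposition~\ref{prop:seli}. Sec.~\ref{app:saddle} proves Theorem~\ref{thm:saddle} and can be read on its own. Sec.~\ref{app:linear} deduces Theorem~\ref{thm:linear}, and Sec.~\ref{app:rate} proves Theorem~\ref{thm:rate}.

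\section{Proof of Proposition~\ref{prop:seli}}\label{app:seli}

\step{Signs.} Let $\Delta=\operatorname{diag}(n_1,\dots,n_k)$, so that $\Zhat\Zhat^T=P\Delta P$. The symmetric matrix
\[
K=\Delta^{-1}-\frac{\Delta^{-1}\ones\ones^T\Delta^{-1}}{\ones^T\Delta^{-1}\ones}
\]
satisfies $K\ones=0$ and $KP\Delta P=P$. Hence $K=(\Zhat\Zhat^T)^\dagger=V\Lambda^{-2}V^T$. Its off-diagonal entries are negative, so $e^{-tK}$ has positive entries for $t>0$. The standard formula
\[
V\Lambda^{-1}V^T=K^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(I-e^{-tK})\,t^{-3/2}\,dt
\]
now gives $q_{cc'}>0$. The $q_{cc'}$ are all equal exactly when $K^{1/2}$, and hence $K$, is a multiple of $P$. This says that $n_cn_{c'}$ is the same for all pairs $c\ne c'$, that is, $k=2$ or the classes are balanced.

\step{Minimizers.} Let $B=VU^T=K^{1/2}\Zhat$. Its $i$-th column is $K^{1/2}e_{y_i}$, whose entries sum to zero. Thus $B=\sum_{i,c}q_{y_ic}A_{ic}$, where sums run over $c\ne y_i$. All margins of $\Zhat$ equal one, so $\sum_{i,c}q_{y_ic}=\inp B\Zhat=\|\Zhat\|_*$. Since $BB^T=P$,
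\[
N=\tfrac12|H-WB|^2+\tfrac12|W(I-P)|^2+\sum_{i,c}q_{y_ic}\inp{A_{ic}}{W^TH}.
\]
At a feasible point this is at least $\|\Zhat\|_*$, and a balanced factorization of $\Zhat$ attains the bound. A minimizer therefore has $H=WB$, $W=WP$, and all margins equal to one. The last two facts give $W^TH=\Zhat$. Then $W^TW=\Zhat B^T=V\Lambda V^T$ and $H^TH=B^TW^TWB=U\Lambda U^T$.\qed

\section{Proof of Theorem~\ref{thm:saddle}}\label{app:saddle}

Throughout, $f$ is as in the theorem. The Hessian bound implies that trajectories exist for all $s\ge0$. It also implies that $e^{-\Gamma s}|x'(s)-x(s)|$ is nonincreasing for any two of them.

\subsection{Basic facts}

We use the standard properties of definable sets and maps \cite{vdD}: $C^1$ cell decomposition, definable choice, and the uniform bound on the number of monotone pieces in a definable family of functions of one variable. We also use that a definable function of $(b,u)$ which is continuous in $u$ is jointly continuous over each piece of some finite definable partition of the $b$-space \cite[Ch.~6]{vdD}. Three further results are needed.

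\begin{fact}[Non-oscillation \cite{NO}]\label{fact:no}
Let $f:\R^D\to\R$ be definable and $C^1$, let $A\subset\R^D$ be definable, and let $x(\cdot)$ solve $\dot x=-\nabla f(x)$ on an interval. Then $\{s:x(s)\in A\}$ is a finite union of intervals and points. The trajectory need not be bounded.
\end{fact}

Consequently, a trajectory eventually stays in one piece of any finite definable partition, and every definable function of $x(s)$ has a limit in $[-\infty,\infty]$. Such a function is also eventually monotone, because its derivative along the flow is again a definable function of $x(s)$.

\begin{fact}[Quasi-convex decomposition \cite{KP}]\label{fact:qc}
There is a constant $M_D$, depending only on $D$, such that every definable subset of $\R^D$ has a finite definable partition with the following property. Any two points $z,z'$ of a piece are joined within that piece by a path of length at most $M_D|z-z'|$.
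\end{fact}

\begin{fact}[Chain rule {\cite[Thm.~5.8]{DDKL}}]\label{fact:chain}
If $\psi$ is definable and locally Lipschitz and $z(\cdot)$ is absolutely continuous, then for almost every $s$ we have $\frac d{ds}\psi(z(s))=\inp\zeta{\dot z(s)}$ for all Clarke subgradients $\zeta$ of $\psi$ at $z(s)$.
\end{fact}

\subsection{The relative length of two trajectories}

The first lemma bounds the dependence of a bounded function on a parameter. It is a quantitative statement in the spirit of the strict Thom condition for definable functions \cite{Loi}.

\begin{lemma}\label{lem:param}
Let $\psi(b,u)$ be bounded, definable and $C^1$ in $u$. Here $b$ ranges over a definable set $\mathcal P$ and $u$ over a bounded open ball. There are a finite partition of $\mathcal P$ into $C^1$ cells and finitely many bounded definable functions $g_j(b)$, of class $C^1$ on each cell, with the following property. Along every $C^1$ path $(b,u)$ with $b$ in one cell, $\psi$ is locally Lipschitz, and almost everywhere
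\[
\Big|\frac{d\psi}{ds}-\inp{\nabla_u\psi}{\dot u}\Big|\le(1+|\nabla_u\psi|)\sum_j\Big|\frac{d}{ds}g_j(b)\Big| .
\]
\end{lemma}

\begin{proof}
By induction on dimension, it suffices to treat one cell up to a nowhere dense definable subset. In coordinates we may assume that the cell is open, and that $\psi$ and $\nabla_u\psi$ are jointly continuous. Let $\Omega_b$ be the set of covectors $d_b\psi(b,u)/(1+|\nabla_u\psi(b,u)|)$, over those $u$ for which $\psi$ is $C^1$ near $(b,u)$. If $u(b)$ is a definable choice of such points, then off a nowhere dense set the chain rule shows that the corresponding covector $\omega$ satisfies
\begin{equation}\label{eq:section}
|\omega(\zeta)|\le\big|d[\psi(b,u(b))](\zeta)\big|+\sum_l|du_l(\zeta)|\qquad\text{for all }\zeta .
\end{equation}

We claim that $\Omega_b$ is bounded off a nowhere dense set. Otherwise it is unbounded throughout some box, and we can choose $u(b,L)$ definably with $|\omega|\ge L$. Integrate \eqref{eq:section} over the box, with $\zeta$ a coordinate vector. The functions differentiated on the right are bounded and have boundedly many monotone pieces on each coordinate line, uniformly in $L$. So $\int|\omega|$ is bounded independently of $L$, a contradiction.

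Now choose definably a basis of $\operatorname{span}\Omega_b$ from $\Omega_b$ whose volume is at least half the supremum. By Cramer's rule, every element of $\Omega_b$ has coordinates of modulus at most $2$ in this basis. Let the $g_j$ be twice the functions appearing in \eqref{eq:section} for the basis elements. Then
\[
|d_b\psi(\zeta)|\le(1+|\nabla_u\psi|)\sum_j|dg_j(\zeta)|
\]
on a dense open definable set of pairs $(b,u)$. As $\psi$ is continuous, it is locally Lipschitz. The claim follows from Fact~\ref{fact:chain}, applied to a limit of gradients from this dense set.
\end{proof}

\begin{lemma}[Relative length]\label{lem:length}
There is a constant $C_f$ with the following property. For every $x$ there is a time $s_x$ such that, for every $x'$ and every compact interval $I\subset[s_x,\infty)$, the difference $\xi(s)=x'(s)-x(s)$ satisfies
\[
\int_I|\dot\xi|\,ds\le C_f\,(1+|I|)\max_I|\xi| .
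\]
\end{lemma}

\begin{proof}
For $b=(z,\varrho)\in\R^D\times(0,\infty)$ and $|u|<2$, put
\[
\Phi(b,u)=\varrho^{-2}\big[f(z+\varrho u)-\varrho\inp{\nabla f(z)}u\big].
\]
Assume $x'\ne x$ and take $\varrho=\max_I|\xi|$, $b(s)=(x(s),\varrho)$ and $u=\xi/\varrho$. Then $\dot u=-\nabla_u\Phi(b,u)$ on $I$. We must bound the integral of $v:=|\nabla_u\Phi|$.

\step{A desingularizing function.} We use Kurdyka's construction \cite{Kurdyka} with a parameter. For each value $c$ of $\Phi(b,\cdot)$, choose definably a point $\bar u(b,c)$ of that level set at which $v$ is within $1$ of its infimum on the level set. Differentiating $\Phi(b,\bar u)=c$ shows that, for all but finitely many $c$,
\[
\sum_l|\partial_c\bar u_l|\ge\frac1{1+v}\qquad\text{at every point of level }c .
\]
Extend the left side by zero to all $c\in\R$. Its primitive is definable and bounded uniformly in $b$, since each $\bar u_l$ is bounded and has boundedly many monotone pieces. Now truncate this integrand at $1$, add $(1+|c|)^{-2}$, remove each jump by adding a linear ramp of unit width on its lower side, and truncate at $1$ again. These operations keep the primitive definable and uniformly bounded. We obtain a definable $\Psi(b,c)\in(0,C)$, of class $C^1$ in $c$, whose derivative $\Psi'=\partial_c\Psi$ satisfies
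\[
0<\Psi'\le1,\qquad \Psi'(b,\Phi(b,u))\ge\frac1{1+v}\quad\text{whenever }v>0 .
\]
At the exceptional levels the last bound follows by continuity.

Apply Lemma~\ref{lem:param} to $\psi=\Psi(b,\Phi(b,u))$. Let $\beta(b)=\sum_j|dg_j(-\nabla f(z),0)|$ where this vector is tangent to the cell of $b$, and $\beta(b)=0$ elsewhere. While $b(s)$ stays in one cell,
\[
\dot\psi\le\beta+\Psi'v\,(\beta-v).
\]

\step{Flattening.} When $\beta$ is large, the right side can be of order $\beta^2$, so we flatten $\Psi$. Put $a=1+\beta(b)$. Let $\Xi(b,\Psi(b,c))$ be the primitive of $\omega:=\min(\Psi',1/a)$ that vanishes at $c=-\infty$. Extend $\Xi(b,\cdot)$ to $(0,C)$ with slope $1$. Then $\Xi$ is bounded and definable. It is $C^1$ in its second argument, with derivative in $(0,1]$, because $\Psi'\to0$ as $c\to\infty$.

Lemma~\ref{lem:param} applied to $\Xi$ gives functions $\tilde g_j$, and a corresponding $\tilde\beta$. Thus $\chi=\Xi(b,\psi)$ satisfies
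\[
\dot\chi\le\beta+2\tilde\beta+\omega v(a-v).
\]
For $v>0$ we have $1/(a+v)\le\omega\le1/a$. Hence
\[
\omega v(a-v)\le\frac\omega2(a^2-v^2)\le\frac a2-\frac{v^2}{2(a+v)}\le a-\frac v2 .
\]
The resulting bound is trivial for $v=0$. Therefore
\begin{equation}\label{eq:lyap}
v/2\le-\dot\chi+1+2\beta+2\tilde\beta .
\end{equation}

\step{Uniformity in the scale.} Take a cell decomposition of the $(z,\varrho)$-space, with $\varrho$ as last coordinate, that refines both partitions. Require also that the derivatives of all $g_j$ and $\tilde g_j$ along $(-\nabla f,0)$, set to zero where undefined, have constant sign on each cell. By Fact~\ref{fact:no} there is a time $s_x$ after which $x(s)$ stays in one cell of $\R^D$, and the finitely many functions $\varrho_l(x(s))$ that bound the cells above it are monotone.

For \emph{every} constant $\varrho$, the path $(x(s),\varrho)$, $s\ge s_x$, then changes cell a number of times bounded in terms of $f$ alone. Between changes, the bounded functions $g_j$ and $\tilde g_j$ are monotone along it, so $\int(\beta+\tilde\beta)$ is bounded. Since $\chi$ is bounded, integrating \eqref{eq:lyap} proves the lemma.
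\end{proof}

\subsection{Linearization without a bound on the Hessian}

Put $\tau=1/(2\Gamma)$ and $Q(z)=(I+\tau\nabla^2f(z))^{-1}$, so that $0\prec Q\preceq2I$.

\begin{lemma}\label{lem:linearize}
Let $T,\delta>0$. There are a finite definable partition of $\R^D$ and, for each piece, a symmetric matrix $\bar A\succeq-\Gamma I$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item On the piece, $\|Q-\bar Q\|_2\le\delta$, where $\bar Q=(I+\tau\bar A)^{-1}$.
\item If $x(\cdot)$ and $x'(\cdot)$ lie in the piece during $[s,s+T]$, and $s\ge s_x$, then their difference satisfies $|\xi(s+T)-e^{-T\bar A}\xi(s)|\le\delta|\xi(s)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $z\mapsto z+\tau\nabla f(z)$ is a diffeomorphism of $\R^D$ whose inverse has derivative $Q$. Given $\epsilon\le\delta$, partition $\R^D$ so that $Q$ varies by at most $\epsilon/M_D$ on each piece. Refine the partition by applying Fact~\ref{fact:qc} to the images of the pieces. Let $\bar A$ be the Hessian at one point of a piece.

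The images of $x'(s)$ and $x(s)$ differ by $\xi-\tau\dot\xi$. Integrating $Q$ along a path joining them gives
\begin{equation}\label{eq:secant}
|\xi-\bar Q(\xi-\tau\dot\xi)|\le\epsilon\,|\xi-\tau\dot\xi| .
\end{equation}

We claim that (ii) holds for small $\epsilon$. If not, take counterexamples with $\epsilon\to0$. Shift their time intervals to $[0,T]$ and scale $\xi$ so that $|\xi(0)|=1$. These functions are bounded by $e^{\Gamma T}$, and by Lemma~\ref{lem:length} they have uniformly bounded variation. By Helly's theorem, a subsequence converges at every point to some $\xi_\infty$, and we may assume $\bar Q\to Q_\infty$. The integral of the right side of \eqref{eq:secant} tends to zero, so
\[
\tau Q_\infty\big(\xi_\infty(s)-\xi_\infty(0)\big)=\int_0^s(Q_\infty-I)\,\xi_\infty .
\]
For $s>0$ define $E_s(r)=\exp(s(1-1/r)/\tau)$ and $E_s(0)=0$. This function is continuous on $[0,2]$, and $E_s(\bar Q)=e^{-s\bar A}$.

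By the last display, the component of $\xi_\infty(s)$ in the range of $Q_\infty$ is $E_s(Q_\infty)\xi_\infty(0)$, which is continuous in $s$. The component in the kernel vanishes for almost every $s$. It also vanishes at $s=T$, because $e^{-\Gamma s}|\xi_\infty(s)|$ is nonincreasing. Hence $\xi(T)-e^{-T\bar A}\xi(0)\to0$ along the subsequence, a contradiction.
\end{proof}

\subsection{The volume argument}

\step{Constants.} Splitting $\Bc$ into countably many parts, we may assume that the upper limit in (a) is less than $-\lambda_0$ for a fixed $\lambda_0\in(0,\Gamma]$. Put
\[
\kappa=\frac{\lambda_0}{4(D+1)},\qquad c_0=\sqrt{\tau\lambda_0/8},\qquad C_D=(6\sqrt D)^D .
\]
Choose $T$ with $e^{\kappa T}\ge4C_D/c_0$, and put $\varrho=e^{-\Gamma T}/4$. Choose $\delta\le\min(\varrho/2,\tau\lambda_0/4)$ with $(1-2\delta)^{-D}\le2$. Apply Lemma~\ref{lem:linearize} with these $T$ and $\delta$, and apply (b) with $\epsilon=\delta$.

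By Fact~\ref{fact:no} and another countable splitting, we may assume that $\Bc$ is bounded and that there is a common time $s_0\ge\sup_{x\in\Bc}s_x$ with the following properties. After $s_0$, all trajectories from $\Bc$ stay in the same piece, they satisfy the inequality in (b) pairwise, and they satisfy $\nu^T\nabla^2f\,\nu\le-\lambda_0$.

\step{The unstable space.} By the pigeonhole principle there is $\mu\in[\kappa,\lambda_0/2]$ such that $-\bar A$ has no eigenvalue in $(\mu-\kappa,\mu+\kappa)$. Let $E$ be the span of its eigenvectors with eigenvalue above $\mu$, and let $\Pi$ be the orthogonal projection onto $E$. For $\nu=\nu_x(s)$ with $s\ge s_0$, Jensen's inequality gives
\[
\frac1{1-\tau\lambda_0}\le\nu^TQ\nu\le\delta+\frac1{1-\tau\mu}+2|\Pi\nu|^2 .
\]
Therefore $|\Pi\nu|\ge c_0$, and in particular $r:=\dim E\ge1$. Write $L=e^{-T\bar A}$ and $J=\det(L|_E)$.

Let $\Kc$ be the closure of $\{x(s_0):x\in\Bc\}$, and restart time at $s_0$. The flow maps are local diffeomorphisms, so it suffices to show that the compact set $\Kc$ is null. The estimate of Lemma~\ref{lem:linearize}(ii) extends to pairs in $\Kc$ by continuity. So do the inequality in (b) and the bound $|\Pi\nu|\ge c_0$, on taking subsequential limits of the vectors $\nu$.

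\step{Volume growth.} The cone $|(I-\Pi)\xi|\le\delta|\Pi\xi|$ is preserved for differences of trajectories from $\Kc$. Indeed, if $\xi$ lies in the cone, then the difference $\xi^+$ a time $T$ later satisfies
\[
|(I-\Pi)\xi^+|\le(e^{(\mu-\kappa)T}+2)\,\delta|\Pi\xi|,\qquad |\Pi\xi^+|\ge(e^{(\mu+\kappa)T}-1)|\Pi\xi| ,
\]
and $e^{\kappa T}\ge4$.

Intersect $\Kc$ with a translate of $E$, flow this slice for time $jT$, and project by $\Pi$. Call the result $Y_j\subset E$. All differences lie in the cone, so the projection is injective. The flow thus induces bijections $\Theta_j:Y_j\to Y_{j+1}$ with
\begin{equation}\label{eq:near}
\big|L^{-1}(\Theta_j(y')-\Theta_j(y))-(y'-y)\big|\le2\delta|y'-y| .
\end{equation}
The inverse of $L^{-1}\Theta_j$ is therefore $(1-2\delta)^{-1}$-Lipschitz. For $r$-dimensional volume this gives
\begin{equation}\label{eq:vol}
\vol Y_{j+1}\ge\tfrac J2\,\vol Y_j .
\end{equation}

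\step{Covering.} Let $\mathcal N_j$ be the least number of sets of diameter at most $\varrho$ that cover $Y_j$. Take $Y\subset Y_j$ of diameter at most $\varrho$ and fix $y\in Y$. Let $\nu$ be the vector attached to the trajectory of $y$ at time $(j+1)T$.

For $y'\in Y$, the difference $\xi^+$ of the two trajectories at that time has norm at most $2\varrho e^{\Gamma T}<1$. Confinement and the cone condition give $|\inp{\Pi\nu}{\Pi\xi^+}|\le2\delta\le\varrho$. Together with \eqref{eq:near}, this shows that the $\varrho$-neighborhood of $\Theta_j(Y)$ in $E$ is contained in
\[
\Theta_j(y)+L\big\{z\in E:\ |z|\le3\varrho,\ |\inp{L\Pi\nu}z|\le2\varrho\big\}.
\]
Since $|L\Pi\nu|\ge c_0e^{\kappa T}$, this set has volume at most $J(6\varrho)^r/(c_0e^{\kappa T})$. It contains every grid cube of side $\varrho/\sqrt r$ that meets $\Theta_j(Y)$. The number of such cubes is thus at most $C_DJ/(c_0e^{\kappa T})\le J/4$.

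Hence $\mathcal N_{j+1}\le\frac J4\mathcal N_j$. Combining this with \eqref{eq:vol},
\[
\vol Y_0\le(2/J)^j\,\mathcal N_j\,(2\varrho)^r\le2^{-j}\mathcal N_0(2\varrho)^r\longrightarrow0 .
\]
Every slice of $\Kc$ parallel to $E$ is null, so $\Kc$ is null by Fubini's theorem.\qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\subsection{A change of time}

We use the smoothed margin of \cite{LyuLi,JT}. Expanding the product $e^{\Lc}$ gives
\[
F(Z):=\log(e^{\Lc(Z)}-1)=\log\sum_\omega e^{-\inp{A_\omega}Z}.
\]
Here $A_\omega$ runs over the $k^n-1$ nonempty sums of matrices $A_{ic}$ that contain at most one term for each $i$. Let $\Dc$ be their convex hull and $\Gamma=\max|A_\omega|$. Then $F$ is convex, $\nabla^2F\preceq\Gamma^2I$, $F(Z)=F(PZ)$, and $G:=-\nabla F(Z)\in\Dc$. Pairing with a maximizer in the definition of $\gamma_*$ shows that
\begin{equation}\label{eq:Gnorm}
\|G\|_2\ge\gamma_*\qquad\text{for all }G\in\Dc .
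\end{equation}
Also $G^T\ones=0$ on $\Dc$.

Put $f(X)=F(W^TH)$ and $\phi=-f$. The difference $\inp GZ-\phi$ is the entropy of the softmax weights on the $A_\omega$. Hence
\begin{equation}\label{eq:phi}
\phi\le\min_{G'\in\Dc}\inp{G'}Z\le m(Z)\le\gamma_*N,\qquad \phi\le\inp GZ\le\phi+n\log k .
\end{equation}
The second derivative of $f$ in a direction $(W_1,H_1)$ is
\begin{equation}\label{eq:hess}
\nabla^2F[PZ_1,PZ_1]-2\inp G{W_1^TH_1},\qquad Z_1=W_1^TH+W^TH_1 .
\end{equation}
So $f$ is definable and smooth, with $\nabla^2f\succeq-\Gamma I$.

We have $\nabla\Lc=(1-e^{-\Lc})\nabla F$. In the time $s$ defined by $ds=(1-e^{-\Lc})\,dt$, GF becomes
\[
\dot X=-\nabla f(X)=S(G)X,\qquad S(G)=\begin{bmatrix}0&G\\G^T&0\end{bmatrix}.
\]
This flow exists for all $s\ge0$, so $s\to\infty$ exactly when $t\to\infty$. Direct differentiation shows that $\dot N=2\inp GZ$, and gives the familiar conservation of $WW^T-HH^T$ and $W\ones$.

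\subsection{Gradient flow}

Assume $X(0)\ne0$. By Fact~\ref{fact:no}, $G$ converges to some $G_\infty$, the direction $X/|X|$ converges, and $\phi/N$ has a limit in $[-\infty,\gamma_*]$.

Suppose this limit is $\gamma_*$. Then eventually $\dot N\ge2\phi\ge\gamma_*N$. So $N\to\infty$, $\phi\to\infty$ and $\Lc\to0$. By \eqref{eq:phi}, $N/m(Z)\to1/\gamma_*$, which gives (i).

It remains to show that the set $\Bc$ of initializations with $\lim\phi/N<\gamma_*$ is null. We verify the hypotheses of Theorem~\ref{thm:saddle}. Fix a trajectory from $\Bc$. By \eqref{eq:phi}, there is $\gamma\in(0,\gamma_*)$ such that eventually $\dot N\le2\gamma N+2n\log k$. Hence $|X|=O(e^{\gamma s})$.

Let $\sigma=\|G_\infty\|_2$, which exceeds $\gamma$ by \eqref{eq:Gnorm}. Choose unit vectors with $G_\infty u=\sigma v$ and $G_\infty^Tv=\sigma u$. Note that $v\perp\ones$.

\step{The fastest mode is empty.} We claim that
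\begin{equation}\label{eq:empty}
\sup_{a\in\R^d,\ |a|=1}\ \frac{|a^TWv|+|a^THu|}{1+|Xa|}\longrightarrow0 .
\end{equation}
Let $\Pi_\pm$ project onto the eigenspaces of $S(G_\infty)$ for $\pm\sigma$. These contain the vectors $(v,\pm u)$. The spectrum of $S(G_\infty)$ is symmetric. Choose $\mu>\gamma$ and $\kappa>0$ with $\sigma\ge\mu+\kappa$, such that all eigenvalues other than $\sigma$ are at most $\mu-\kappa$.

Given $\epsilon\in(0,1)$, take $s_1$ such that $\|G-G_\infty\|_2\le\epsilon\kappa/2$ for $s\ge s_1$. For a fixed unit vector $a$, the vector $z=Xa$ solves $\dot z=S(G)z$. Put $\varphi_\pm=|\Pi_\pm z|-\epsilon|(I-\Pi_\pm)z|$. For almost every $s\ge s_1$,
\[
\dot\varphi_+\ge(\mu+\kappa)|\Pi_+z|-\epsilon(\mu-\kappa)|(I-\Pi_+)z|-\epsilon\kappa|z|\ge\mu\varphi_+ .
\]
In the same way $\dot\varphi_-\le-\mu\varphi_-$. Since $|X|=O(e^{\gamma s})$, the first inequality forces $\varphi_+\le0$ for all $s\ge s_1$. The second gives $\varphi_-(s)\le e^{-\mu(s-s_1)}|X(s_1)|$. Both bounds are uniform in $a$, and $\epsilon$ is arbitrary. This proves \eqref{eq:empty}.

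\step{An idle hidden direction.} Since $d>k-2$, there is a unit vector $a=a(s)$ orthogonal to $Wv'$ for all $v'\perp v,\ones$. Then
\[
|Xa|^2=2(a^TWv)^2+\tfrac2k(a^TW\ones)^2-a^T(WW^T-HH^T)a .
\]
The last two terms are bounded, by the conservation laws. With \eqref{eq:empty}, it follows that $|Xa|\le K$ for some constant $K$, and that $a^TWv\to0$.

\step{Negative curvature.} For a constant $\theta\in(0,1)$, take the direction $(W_1,H_1)=(\theta av^T,au^T)$, and let $\nu(s)$ be its normalization. Here
\[
PZ_1=\theta\,v(H^Ta)^T+(a^TWv)\,vu^T .
\]
So the upper limit of \eqref{eq:hess} is at most $\Gamma^2K^2\theta^2-2\sigma\theta$. This is negative for small $\theta$, which proves (a).

\step{Confinement.} Given $\epsilon>0$, first split $\Bc$ according to an integer bound $K$, and put $\epsilon'=\epsilon/(4K+8)$. Split further so that $v$ and $u$ each vary by at most $\epsilon'$ on a part. Split once more according to an integer time after which the supremum in \eqref{eq:empty} is at most $\epsilon'$. This produces countably many parts.

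Let $X,X'$ be the states of two trajectories from one part at such a late time, with $|X'-X|<1$. Let $a,v,u,\nu$ belong to the first. Then $|X'a|\le K+1$. Applying \eqref{eq:empty} to each trajectory gives
\[
|a^TWv|+|a^THu|\le\epsilon'(K+1),\qquad |a^TW'v|+|a^TH'u|\le3\epsilon'(K+2).
\]
Hence $|\inp\nu{X'-X}|\le\epsilon$, which proves (b). By Theorem~\ref{thm:saddle}, $\Bc$ is null.\qed

\subsection{Gradient descent}

We show that GD follows GF to a margin above every spurious critical value, and then stays above it. The second step adapts the monotonicity argument of \cite{LyuLi}.

\step{Finitely many critical values.} Call $\gamma$ \emph{critical} if there are $X$ with $N=1$ and $G\in\Dc$ such that
\[
S(G)X=\gamma X,\qquad \gamma=\inp GZ=\min_{G'\in\Dc}\inp{G'}Z .
\]
The set of these triples is semialgebraic. Along a $C^1$ curve in it, the minimality of $G$ gives $\dot\gamma=\inp G{\dot Z}=\inp{S(G)X}{\dot X}=\gamma\dot N=0$. So $\gamma$ is constant on each of the finitely many connected components. Choose $0<\gamma_1<\gamma_2<\gamma_*$ such that $[\gamma_1,\gamma_*)$ contains no critical value.

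\step{Trapping.} Take an initialization for which $\phi/N\to\gamma_*$ under GF. At some finite time the flow has $\phi>1$ and $\phi/N>\gamma_2$. By convergence of Euler's method, so does some GD iterate whenever $\eta$ is small enough. We start from that iterate.

A step is $X^+=X-\eta'\nabla f$, where $\eta'=\eta/(1+e^\phi)$. Write $\Delta$ for increments and $\epsilon=\eta\phi e^{-\phi}$. The constants below depend only on the data and $\gamma_1$. As long as $\phi\ge1$ and $\phi\ge\gamma_1N$, we have
\[
\inp X{-\nabla f}\ge2\phi,\qquad 2\gamma_1\le|\nabla f|^2\le C\phi ,
\]
and $\|\nabla^2f\|_2\le C\phi$ along the step. Taylor's theorem gives $0<\Delta\phi\le C\epsilon$ and
\[
\Delta\log\phi=(1+O(\epsilon))\,\eta'|\nabla f|^2/\phi .
\]
Let $\vartheta$ be the angle between $X$ and $-\nabla f$. Then $\inp X{-\nabla f}^2=2N|\nabla f|^2\cos^2\vartheta$, so $\inp X{-\nabla f}\le N|\nabla f|^2\cos^2\vartheta/\phi$. It follows that
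\[
\Delta\log N\le\frac{\Delta N}N\le\big(\cos^2\vartheta+O(\epsilon)\big)\,\eta'|\nabla f|^2/\phi .
\]
Subtracting,
\begin{equation}\label{eq:gd}
\Delta\log(\phi/N)\ge(\sin^2\vartheta-C\epsilon)\,\Delta\log\phi .
\end{equation}
Moreover $\sum\epsilon\,\Delta\log\phi\le\eta\sum e^{-\phi}\Delta\phi\le C\eta$. For small $\eta$, induction now gives $\phi/N\ge\gamma_2e^{-C\eta}>\gamma_1$ at all later iterates.

\step{The limit.} Since $\Delta\phi\ge c\eta e^{-\phi}$, we have $\phi\to\infty$ and $\Lc\to0$. The ratio $\phi/N$ is at most $\gamma_*$, so by \eqref{eq:gd} it converges to some $\gamma\ge\gamma_1$, and $\sum\sin^2\vartheta\,\Delta\log\phi<\infty$. Thus $\vartheta\to0$ along a subsequence. Take a limit of $(X/\sqrt N,G)$ along it. By \eqref{eq:phi}, this limit shows that $\gamma$ is critical. Hence $\gamma=\gamma_*$.

The points $X/\sqrt{m(Z)}$ are therefore feasible in \eqref{eq:svm}, and their objective values tend to the optimum. Part (ii) follows by compactness.\qed

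\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Consider a GF trajectory with $\phi/N\to\gamma_*$, and let $B=VU^T$. Let $\pi_{ic}$ be the softmax probability of class $c\ne y_i$ on example $i$. Then $-\nabla\Lc=\sum_{i,c}\pi_{ic}A_{ic}$, and $\pi_{ic}\sim e^{-\inp{A_{ic}}Z}$ as $\Lc\to0$.

\step{Proof of (i).} Let $X_*$ be the limit of $X/|X|$. By \eqref{eq:phi}, the $s$-derivative of $X/|X|$ converges to $S(G_\infty)X_*-\gamma_*X_*$, which must therefore vanish. With Proposition~\ref{prop:seli} this gives $W_*G_\infty=\gamma_*H_*=\gamma_*W_*B$. Since $W_*$ is injective on $\ones^\perp$, we get $G_\infty=\gamma_*B$. Comparing entries,
\[
\pi_{ic}\sim\gamma_*\,q_{y_ic}\,\Lc .
\]
In the original time,
\[
\frac d{dt}\frac1\Lc=\frac{|\nabla_X\Lc|^2}{\Lc^2}\sim|S(G)X|^2\sim2\gamma_*^2N\sim2\gamma_*\phi\sim2\gamma_*\log\frac1\Lc .
\]
Integrating gives $1/\Lc\sim2\gamma_*t\log t$. So $\pi_{ic}\sim q_{y_ic}/(2t\log t)$, which is (i).

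\step{Proof of (ii).} Put $\bar W=WP$ and $\bar Z=PZ$. The matrix $\bar Z$ is a linear function of the margins, so $\bar Z=\alpha\Zhat+O(1)$ by (i). The matrix $C_0=\bar W\bar W^T-HH^T$ is conserved, and $|\bar W|^2=O(\alpha)$. Hence
\[
(\bar W^T\bar W)^2=\bar Z\bar Z^T+\bar W^TC_0\bar W=\alpha^2V\Lambda^2V^T+O(\alpha).
\]
Taking square roots on $\ones^\perp$ gives $\bar W^T\bar W=\alpha V\Lambda V^T+O(1)$.

Let $\Pi$ project onto the orthogonal complement of the range of $\bar W$. Then $\Pi HH^T\Pi=-\Pi C_0\Pi$ is bounded, so
\[
H^TH=\bar Z^T(\bar W^T\bar W)^\dagger\bar Z+H^T\Pi H=\alpha U\Lambda U^T+O(1).
\]
This proves the upper bound. For the lower bound, note that all margins are equal at every multiple of $\hat M$. If $k>2$ and the classes are not balanced, then by (i) and Proposition~\ref{prop:seli} some difference of two margins has a nonzero limit. Dividing by $\alpha(t)\sim\log t$ gives the claim.

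\step{Proof of (iii).} By the remarks after \eqref{eq:svm}, the logit matrix $Z_\lambda$ of a ridge minimizer minimizes $\Lc(Z)+\lambda\|Z\|_*$. So $B_\lambda=-\nabla\Lc(Z_\lambda)/\lambda$ satisfies
\[
\|B_\lambda\|_2\le1,\qquad\inp{B_\lambda}{Z_\lambda}=\|Z_\lambda\|_*,\qquad B_\lambda^T\ones=0 .
\]
In particular $\pi_{ic}\le\lambda$, so $\|Z_\lambda\|_*\to\infty$ as $\lambda\to0$.

As in \cite{Rosset,SELI}, compare $Z_\lambda$ with the multiple of $\Zhat$ that has the same nuclear norm. This gives $m(Z_\lambda)\ge-F(Z_\lambda)\ge\gamma_*\|Z_\lambda\|_*-n\log k$. By Proposition~\ref{prop:seli}, $Z_\lambda/m(Z_\lambda)\to\Zhat$.

Any limit point $B_0$ of $B_\lambda$ therefore has $\|B_0\|_2\le1$ and $\inp{B_0}\Zhat=\|\Zhat\|_*$. These conditions force $B_0^TV=U$. Since also $B_0^T\ones=0$, we get $B_0=B$. Thus $\pi_{ic}\sim\lambda q_{y_ic}$, and the margins of $Z_\lambda$ are $\log(1/\lambda)-\log q_{y_ic}+o(1)$. For $\lambda=1/(2t\log t)$ this agrees with (i).\qed

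\end{document}
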